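# A short proof of consistency and rates for a discrepancy principle in Poisson inverse problems with Hilbert-Schmidt operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Mika and Szkutnik on the discrepancy principle for Poisson inverse problems is given a short, self-contained proof. Their setting is retained: an injective Hilbert-Schmidt operator, a finite noise level, a bounded and left-continuous regularizing filter, and a fixed estimated function. Consistency in probability and the rates under source conditions both follow from one inequality, obtained by splitting the whole error at a non-random point of the spectrum. The same inequality gives slightly more than the original theorem. For filters of qualification $\nu_0$ and source conditions of order $\nu\le\nu_0-2$, the squared $L^2$ loss is $o_P(n^{-\nu/(\nu+2)})$, and consistency holds already for $\nu_0=2$, which includes ordinary Tikhonov regularization.

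**MSC2020 subject classifications:** Primary 62G05, 65J20.

**Keywords and phrases:** Poisson inverse problems, discrepancy principle, spectral filters, convergence in probability.

## 1. Introduction

Suppose that one observes a Poisson process $\Pi_{ng}$ on a space $\mathcal Y$, with intensity $ng$ relative to a measure $\mu_Y$. Here $n\in\mathbb N$ is known, and $g$ is a non-negative, integrable function of the form

$$g(y)=(\mathcal Kf)(y)=\int K(x,y)f(x)\,\mathrm d\mu_X(x). \tag{1}$$

The function $f\in H:=L^2(\mathcal X,\mu_X)$ is to be recovered under the $L^2$ loss, as $n\to\infty$. Both measures are, as usual, $\sigma$-finite. Throughout, $\mathcal K:H\to L^2(\mathcal Y,\mu_Y)$ is injective and Hilbert-Schmidt, i.e., its kernel is square-integrable.

Mika and Szkutnik [8] regularized this problem with spectral filters and selected the regularization parameter with a discrepancy principle (DP) for the equation $\mathcal K^*\mathcal Kf=\mathcal K^*g$. Their main result, Theorem 3 in [8], gives consistency in probability and convergence rates under source conditions, for a finite noise level and bounded, left-continuous filters of qualification larger than 2. Its proof adapts that of Harrach, Jahn and Potthast [4], who treated averages of i.i.d. measurements. These two articles contain the closest earlier arguments known to us. Related rules were analysed in [2] for Gaussian white noise and in [5] for rescaled data. The deterministic theory can be found in [3, 9].

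In both [4] and [8], consistency and rates are proved separately. The rates rest on the interpolation inequality. Consistency rests on a refined estimate of the noise-free residual and on an auxiliary function that diverges sufficiently slowly. The proof in [8] also distinguishes between finite and infinite singular expansions of $f$, shows in the second case that the selected parameter tends to zero, and uses the central limit theorem in Hilbert spaces.

In this article, we prove the whole theorem without any of these steps. The error is split at a non-random point of the spectrum, chosen independently of the selected parameter. The DP itself controls the low frequencies, bias and noise together. At high frequencies, only the tails of two convergent series remain. Consistency is then the case of smoothness zero in the statement on rates.

Several ingredients are borrowed. The lower bound for the selected parameter, with the dominated convergence argument behind it, comes from Lemma 1 and the proof of Theorem 4 in [4], and is also used in [8]. Splitting the spectrum is a classical device. It appears in the a priori analysis in [8], and it has recently been used in [6] to turn a residual bound into an error bound for stochastic gradient descent. Another transfer from weak to strong norms that avoids interpolation was developed in [1], for monotone filters and Gaussian noise. Little-$o$ rates for a fixed solution are familiar in the deterministic theory (cf. [3, 9]). Our contribution is the observation that one split, applied to the total error, replaces everything in the proof in [8] that follows the lower bound.

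## 2. The discrepancy principle and filter-induced estimators

We recall the construction from [8]. Put $\mathcal A:=\mathcal K^*\mathcal K$ and $q:=\mathcal K^*g=\mathcal Af$. As $\mathcal A$ is compact, positive and injective, $H$ has an orthonormal basis $(v_i)$ with $\mathcal Av_i=\lambda_iv_i$ and $0<\lambda_i\le\|\mathcal K\|^2$. For a bounded function $h$, the operator $h(\mathcal A)$ multiplies $v_i$ by $h(\lambda_i)$.

Let $Y_1,\dots,Y_{N_n}$ be the points of $\Pi_{ng}$ and let $w(y):=\int K^2(x,y)\,\mathrm d\mu_X(x)$. The function $q$ and the squared noise level are estimated with

$$\hat q_n:=n^{-1}\sum_{j=1}^{N_n}K(\cdot,Y_j),\qquad \hat\delta_n^2:=n^{-2}\sum_{j=1}^{N_n}w(Y_j).$$

Since $w$ is finite almost everywhere, $\hat q_n\in H$ almost surely.

DEFINITION 1. *A bounded regularizing filter is a family of functions $F_\alpha:(0,\|\mathcal K\|^2]\to\mathbb R$, $\alpha>0$, such that $\lambda F_\alpha(\lambda)$ is bounded from above uniformly in $\alpha$ and $\lambda$, tends to $1$ for each $\lambda$ as $\alpha\to0$, and, with a constant $C_F$,*

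$$|F_\alpha(\lambda)|\le C_F/\alpha\quad\text{for all }\alpha,\lambda. \tag{2}$$

DEFINITION 2. *The qualification of the filter is the largest $\nu_0\le\infty$ such that, for every finite $p\in(0,\nu_0]$ and with some constant $C_p$,*

$$\lambda^{p/2}|\lambda F_\alpha(\lambda)-1|\le C_p\,\alpha^{p/2}\quad\text{for all }\alpha,\lambda. \tag{3}$$

The estimators are $\hat f_\alpha:=F_\alpha(\mathcal A)\hat q_n$. With an arbitrary fixed $\tau>0$, the DP selects

$$\alpha_n:=\sup\left\{\alpha>0:\ \|\mathcal A\hat f_\alpha-\hat q_n\|^2<\tau\hat\delta_n^2\right\}. \tag{4}$$

To have $\hat f_{\alpha_n}$ defined for every sample, we put $\sup\emptyset:=0$ and $F_0=F_\infty:=0$.

## 3. Consistency and rates of convergence

The two assumptions below are those of [8].

**Assumption 1:** $\gamma^2:=\int w(y)g(y)\,\mathrm d\mu_Y(y)<\infty$.

**Assumption 2:** The map $\alpha\mapsto F_\alpha(\lambda)$ is left-continuous on $(0,\infty)$ for each $\lambda$.

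THEOREM 1. *Consider the model (1) with an injective Hilbert-Schmidt operator, a bounded regularizing filter of qualification $\nu_0\ge2$, and $\alpha_n$ given by (4). Suppose that Assumptions 1 and 2 are satisfied. If $f=\mathcal A^{\nu/2}s$ with some $s\in H$ and some $\nu\ge0$ such that $\nu+2\le\nu_0$, then*

$$\|\hat f_{\alpha_n}-f\|^2=o_P\left(n^{-\nu/(\nu+2)}\right).$$

*In particular, with $\nu=0$ and $s=f$, one has $\hat f_{\alpha_n}\to f$ in probability without any source condition.*

Theorem 3 in [8] has the same hypotheses, except that it requires $\nu_0>2$. It asserts consistency, and the rate $\mathcal O_P(n^{-\nu/(\nu+2)})$ when $f=\mathcal A^{\nu/2}s$ with $\|s\|\le\rho$ and $0<\nu\le\nu_0-2$. Both assertions are thus contained in Theorem 1. As in [8], the function $f$ is fixed, and uniformity over a smoothness class is not claimed.

The convention for $\alpha_n\in\{0,\infty\}$ does not affect the result. On that event the error equals $\|f\|$, so for $f\ne0$ its probability tends to zero by the theorem. For $f=0$, no points are observed and all the estimators $\hat f_\alpha$ vanish.

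On the basis of simulations, it was suggested in [8] that the condition $\nu_0>2$ might be necessary. Theorem 1 shows that it is not needed for consistency. The ordinary Tikhonov filter $F_\alpha(\lambda)=1/(\lambda+\alpha)$ has $\nu_0=2$ and is covered. The theorem gives no rate for this filter, so there is no conflict with the large errors seen in those simulations.

## 4. Summary and conclusions

Under Assumptions 1 and 2, the analysis of the DP for injective Hilbert-Schmidt operators and bounded filters with $\nu_0\ge2$ reduces to a lower bound for $\alpha_n$ and to inequality (8) below. No upper bound for $\alpha_n$ is needed, which is why the form of the expansion of $f$ plays no role.

The other saving concerns the noise. In [8], the propagated noise is bounded by $C_F\|\hat q_n-q\|/\alpha_n$, so consistency requires a proof that $\sqrt n\,\alpha_n\to\infty$. This is the purpose of Lemma 2 there, and the reason for the strict inequality $\nu_0>2$. In (8), only the high-frequency part of the noise is divided by the lower bound for $\alpha_n$. That part is $o_P(n^{-1/2})$, so an elementary lower bound of order $n^{-1/2}$ is enough.

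Operators that are not Hilbert-Schmidt remain outside the scope of the result, and the exponent in the rate is the same as in [8].

## 5. Proofs

Let $P_\beta$ be the orthogonal projection onto the closed span of $\{v_i:\lambda_i\le\beta\}$, and write

$$S_\alpha:=\mathcal AF_\alpha(\mathcal A)-Id,\qquad \xi_n:=\sqrt n\,(\hat q_n-q).$$

Using (2) for $\lambda\le\alpha$, and (3) with $p=2$ for $\lambda>\alpha$, one obtains

$$|\lambda F_\alpha(\lambda)-1|\le B:=\max\{1+C_F,\,C_2\},\quad\text{hence}\quad\|S_\alpha\|\le B,\qquad 0<\alpha\le\infty. \tag{5}$$

The squared residual in (4) is $\|S_\alpha\hat q_n\|^2=\sum_i(\lambda_iF_\alpha(\lambda_i)-1)^2\langle\hat q_n,v_i\rangle^2$. Its terms are left-continuous in $\alpha\in(0,\infty]$, by Assumption 2 and, at infinity, by (2). By (5) and dominated convergence, so is the sum. The supremum in (4) may thus be taken over rational $\alpha$, which ensures measurability, and

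$$\|S_{\alpha_n}\hat q_n\|\le\sqrt\tau\,\hat\delta_n\quad\text{whenever }\alpha_n>0. \tag{6}$$

Two textbook properties of Poisson processes will be used ([7], Sec. 2.2 and 3.2). By the superposition theorem, $\Pi_{ng}$ is distributed as the sum of $n$ independent copies of $\Pi_g$. By Campbell's theorem, if $\phi g$ is integrable, then $\sum_j\phi(Y_j)$ has mean $n\int\phi g\,\mathrm d\mu_Y$ and variance $n\int\phi^2g\,\mathrm d\mu_Y$.

LEMMA 1. *Under the assumptions of Theorem 1,*

1. *$n\hat\delta_n^2$ has mean $\gamma^2$ and tends to $\gamma^2$ in probability,*
2. *$\mathbb E\|\xi_n\|^2=\gamma^2$ and, for any non-random positive $\beta_n\to0$, both $\mathbb E\|S_{\beta_n}\xi_n\|^2$ and $\mathbb E\|P_{\beta_n}\xi_n\|^2$ tend to zero.*

*Proof.* The variable $n\hat\delta_n^2$ is distributed as the average of $n$ independent copies of $\int w\,\mathrm d\Pi_g$, whose mean is $\gamma^2$. The law of large numbers gives the first statement.

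For the second, put $\phi_i(y):=\langle K(\cdot,y),v_i\rangle=(\mathcal Kv_i)(y)$. By Campbell's theorem, $\langle\hat q_n,v_i\rangle=n^{-1}\sum_j\phi_i(Y_j)$ has mean $\langle\mathcal Kv_i,g\rangle=\langle q,v_i\rangle$ and variance $\theta_i/n$, where $\theta_i:=\int\phi_i^2g\,\mathrm d\mu_Y$. Hence, for any bounded $h$,

$$\mathbb E\|h(\mathcal A)\xi_n\|^2=\sum_ih^2(\lambda_i)\,\theta_i.$$

Parseval's identity gives $\sum_i\phi_i^2=w$, so $\mathbb E\|\xi_n\|^2=\sum_i\theta_i=\gamma^2$. The functions $\lambda F_{\beta_n}(\lambda)-1$ and $I(\lambda\le\beta_n)$ are uniformly bounded and tend to zero at every $\lambda_i$. Both limits thus follow by dominated convergence. $\square$

### 5.1. Proof of Theorem 1

We may assume that $\gamma>0$. Indeed, $g^2\le w\|f\|^2$ by the Cauchy-Schwarz inequality, so $\gamma=0$ forces $g=0$, and then $\hat f_{\alpha_n}=0=f$ almost surely.

Set $a_n:=n^{-1/(\nu+2)}$, so that $1/(a_n\sqrt n)=a_n^{\nu/2}$, and fix $t>0$ so small that $c:=C_{\nu+2}\|s\|\,t^{1+\nu/2}<\sqrt\tau\,\gamma$. Since $q=\mathcal A^{1+\nu/2}s$, inequality (3) with $p=\nu+2$ gives

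$$\sqrt n\,\|S_{ta_n}\hat q_n\|\le\sqrt n\,\|S_{ta_n}q\|+\|S_{ta_n}\xi_n\|\le c+\|S_{ta_n}\xi_n\|.$$

By Lemma 1, the right-hand side tends in probability to $c$, while $\sqrt{\tau n}\,\hat\delta_n$ tends in probability to $\sqrt\tau\,\gamma>c$. Thus $ta_n$ belongs to the set in (4) with probability tending to one, and

$$\mathrm P(\Omega_n)\to1,\qquad\text{where }\Omega_n:=\{\alpha_n\ge ta_n\}. \tag{7}$$

Directly from the definitions, the error $e_n:=\hat f_{\alpha_n}-f$ satisfies

$$\mathcal Ae_n=S_{\alpha_n}\hat q_n+n^{-1/2}\xi_n,\qquad e_n=S_{\alpha_n}f+n^{-1/2}F_{\alpha_n}(\mathcal A)\xi_n.$$

For any $\beta>0$, one has $\|(Id-P_\beta)e_n\|\le\|\mathcal Ae_n\|/\beta$ and $\|P_\beta f\|\le\beta^{\nu/2}\|P_\beta s\|$, and $P_\beta$ commutes with all functions of $\mathcal A$. We bound $\mathcal Ae_n$ with the first identity and (6), and $P_\beta e_n$ with the second identity, (5) and (2). On $\Omega_n$, this gives

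$$\|e_n\|\le\frac{\|\mathcal Ae_n\|}{\beta}+\|P_\beta e_n\|\le\frac{\sqrt{\tau n}\,\hat\delta_n+\|\xi_n\|}{\beta\sqrt n}+B\beta^{\nu/2}\|P_\beta s\|+\frac{C_F\|P_\beta\xi_n\|}{ta_n\sqrt n}. \tag{8}$$

Take $\beta=Ma_n$ with a fixed $M>0$. By Lemma 1 and Jensen's inequality, $\sqrt n\,\hat\delta_n$ and $\|\xi_n\|$ have means at most $\gamma$, so

$$a_n^{-\nu/2}\,\mathbb E\big[\|e_n\|I(\Omega_n)\big]\le\frac{(\sqrt\tau+1)\gamma}{M}+BM^{\nu/2}\|P_{Ma_n}s\|+\frac{C_F}{t}\,\mathbb E\|P_{Ma_n}\xi_n\|.$$

As $n\to\infty$, the second term tends to zero, because $\|P_{Ma_n}s\|^2=\sum_{\lambda_i\le Ma_n}\langle s,v_i\rangle^2$ and all $\lambda_i$ are positive. The third term tends to zero by Lemma 1. Since $M$ can be arbitrarily large, the left-hand side tends to zero. Markov's inequality and (7) now give $\|e_n\|^2=o_P(a_n^\nu)=o_P(n^{-\nu/(\nu+2)})$. $\square$

## References

[1] BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* **6** 1043-1075.

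[2] BLANCHARD, G. and MATHÉ, P. (2012). Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems* **28** 115011.

[3] ENGL, H. W., HANKE, M. and NEUBAUER, A. (1996). *Regularization of Inverse Problems*. Kluwer, Dordrecht.

[4] HARRACH, B., JAHN, T. and POTTHAST, R. (2020). Beyond the Bakushinskii veto: Regularising linear inverse problems without knowing the noise distribution. *Numerische Mathematik* **145** 581-603.

[5] JAHN, T. (2021). A modified discrepancy principle to attain optimal convergence rates under unknown noise. arXiv:2103.03545.

[6] JAHN, T., PILLAUD-VIVIEN, L. and SCHERTZER, A. (2026). Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273.

[7] KINGMAN, J. F. C. (1993). *Poisson Processes*. Oxford University Press, Oxford.

[8] MIKA, G. and SZKUTNIK, Z. (2021). Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electronic Journal of Statistics* **15**(1). doi: 10.1214/21-EJS1835.

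[9] VAINIKKO, G. M. (1982). The discrepancy principle for a class of regularization methods. *USSR Computational Mathematics and Mathematical Physics* **22**(3) 1-19.
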